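# The limits of efficient algorithms for centers and medians in weighted interval and circular-arc graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-median and $p$-center problems ask for $p$ vertices of a network that minimize the total, respectively the largest, distance from a vertex to its nearest chosen vertex. Both have fast algorithms on interval and circular-arc graphs with unit lengths. We study the model in which each of the $n$ intervals has a weight in $\{1,\dots,W\}$ and a path pays for the intervals it uses. We prove that both problems are strongly NP-hard on interval graphs, and that both can be solved in $n^{O(\min(p,W))}$ time on circular-arc graphs. For the $p$-median problem this exponent has the right order unless $k$-Clique on $N$ vertices can be solved in $f(k)N^{o(k)}$ time. On interval graphs the $p$-center problem is W[2]-hard in $p$ and W[1]-hard in $W$, but fixed-parameter tractable in $p+W$. It can be approximated within $1+\varepsilon$ in $n^{O(1/\varepsilon)}$ time, but not in $f(1/\varepsilon)n^{O(1)}$ time unless FPT = W[1].

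## 1 Introduction

Let $G=(V,E)$ be a connected network with $n$ vertices and distance function $d$. In the *$p$-median problem* we seek a set $X$ of $p$ vertices, called facilities, that minimizes $\sum_{v\in V}d(v,X)$. In the *$p$-center problem* we minimize the radius $\max_{v\in V}d(v,X)$. Kariv and Hakimi [11] proved both problems NP-hard in general and polynomial on trees; see also Tamir [14].

An *interval graph* is the intersection graph of intervals on a line, and a *circular-arc graph* is the intersection graph of arcs on a circle. For unit edge lengths and sorted endpoints, Bespamyatnikh, Bhattacharya, Keil, Kirkpatrick and Segal [2] find a $p$-median in $O(pn\log n)$ time on interval graphs and in $O(pn^2\log n)$ time on circular-arc graphs. They also find a $p$-center of a circular-arc graph in $O(pn)$ time. Cheng, Kang and Ng [6] reduced the last bound to $O(n)$ on interval graphs, again for unit lengths.

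We ask how far these results extend beyond unit lengths. With arbitrary edge lengths the answer is immediate, because complete graphs are interval graphs and carry every finite metric. A model that respects the geometry puts the lengths on the intervals. Each interval has a positive weight, and the length of a path is the sum of the weights on it. Atallah, Chen and Lee [1] showed that single-source shortest paths in this model still take $O(n)$ time after sorting. We also treat the variant in which the length of an edge is the mean of the weights of its ends. With all weights equal to 1, this variant is exactly the setting of [2]. Weights are always lengths here, and every vertex has unit demand. To our knowledge the complexity of neither problem was known in either model.

The algorithms of [2] rest on the fact that every interval can be served by one of its two neighbouring facilities. With weights, the shortest paths from many facilities can keep overtaking one another along the whole line. We use this to prove the following results, in both models, for integer weights at most $W$.

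* On interval graphs, $k$-Clique reduces in polynomial time to the $p$-median problem with $p=2k$ and $W=8k+4$. The problem is therefore strongly NP-hard and W[1]-hard in $p+W$. An exponent $o(p+W)$ for it would give an exponent $o(k)$ for $k$-Clique (Theorem 1).
* On interval graphs, the $p$-center problem is strongly NP-hard, W[2]-hard in $p$ and W[1]-hard in $W$. It has no efficient approximation scheme unless FPT = W[1] (Theorems 2 and 3, Corollary 1).
* On circular-arc graphs with $\kappa\le W$ distinct weights, both problems can be solved in $n^{O(\min(p,\kappa))}$ time. For arbitrary weights the $p$-center problem has a polynomial-time approximation scheme (Theorem 4, Corollary 2).
* On interval graphs, the $p$-center problem is fixed-parameter tractable in $p+\kappa$ (Theorem 5). This separates centers from medians unless FPT = W[1].

No statement relies on the Exponential Time Hypothesis, on whose status see [13].

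The closest hardness results we know are for centers in other sparse or structured classes [8, 12]. Several standard ideas enter our proofs. Lemma 2 is a form of Chan's encoding of cliques as points that avoid a family of boxes [5]. Lemma 6 uses the edge representation of cliques [9], and Corollary 1 uses the argument of [4]. The dynamic program of Section 5 keeps representatives on both sides of a cut, in the spirit of [3]. Section 6 solves monotone two-variable inequalities as in [10].

Section 2 fixes the model. Sections 3 and 4 prove the lower bounds for medians and centers. Sections 5 and 6 give the algorithms.

## 2 Preliminaries

Write $[N]=\{1,\dots,N\}$, and let $\mathbf 1(A)$ be 1 if the statement $A$ holds and 0 otherwise. Let $\mathcal S$ be a family of $n$ closed intervals $I=[a(I),b(I)]$, or of $n$ closed arcs running clockwise from $a(I)$ to $b(I)$. Each has a weight $w(I)\in[W]$, and the intersection graph is connected. We allow single points and repeated intervals. A small perturbation makes all endpoints distinct without changing the graph.

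Fix $\theta\in\{1,\frac12\}$. A path $J_0,\dots,J_s$ with $s\ge1$ has length
$$\theta w(J_0)+w(J_1)+\dots+w(J_{s-1})+\theta w(J_s).$$
Thus $\theta=1$ gives the path length of [1], and $\theta=\frac12$ gives the edge-length variant. All proofs cover both values.

Call $\tau(I)=\theta w(I)$ the *access cost* of $I$. We can give an interval any positive integer access cost $t$ by giving it weight $t/\theta\le 2t$. Let $\gamma(I,J)$ be the least total weight of the interior vertices of a path from $I$ to $J$. In particular $\gamma(I,J)=0$ when $I$ meets $J$. We have $d(I,I)=0$, and
$$d(I,J)=\tau(I)+\gamma(I,J)+\tau(J)\qquad (I\ne J).$$

**Lemma 1.** *In an interval family, let $b(I)<a(J)$. Then $\gamma(I,J)$ is the least weight of a subfamily that covers the segment $[b(I),a(J)]$. A cheapest cover contains no single-point interval.*

*Proof.* The union of the interior vertices of a path is an interval that meets $I$ and $J$, so it covers the segment. Conversely, take a cheapest cover. A member meeting the segment in at most one point could be dropped, since the union of the others is closed. So the cover contains neither $I$, nor $J$, nor a single point. Its union is connected and meets $I$ and $J$, so it includes the interior of a path from $I$ to $J$. ∎

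We use the following facts [7]. The problem $k$-Clique is NP-complete, and W[1]-complete with parameter $k$. The problem $k$-Dominating Set is W[2]-complete with parameter $k$. In running times, $f$ denotes an arbitrary computable function.

## 3 $p$-median in weighted interval graphs

### 3.1 Threshold clauses

A *literal* is a condition $x_i\ge t$ with $t\in[N]$. A *clause* is a disjunction of literals.

**Lemma 2.** *Given a graph $F$ on $[N]$ and $2\le k\le N$, one can construct in polynomial time a set of clauses on $p=2k$ variables with the following property. The graph $F$ has a $k$-clique if and only if some $x\in[N]^p$ satisfies all the clauses and has $\sum_i x_i\le k(N+1)$.*

*Proof.* Write $\bar x_i=x_{k+i}$ for $i\in[k]$. Conditions with threshold $N+1$ are false and are omitted below. For $i\in[k]$ and $t\in[N]$ take the clause
$$(x_i\ge t+1)\vee(\bar x_i\ge N+1-t).$$
For fixed $i$, these clauses hold exactly when $x_i+\bar x_i\ge N+1$. Together with the bound on the sum, they say that $\bar x_i=N+1-x_i$ for every $i$.

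Under these equalities, $x_i\ne t$ is equivalent to $(x_i\ge t+1)\vee(\bar x_i\ge N+2-t)$. For all $i<j\le k$ and all $t,t'$ that are equal or nonadjacent in $F$, add the clause that expresses $(x_i\ne t)\vee(x_j\ne t')$. These clauses say that $x_1,\dots,x_k$ form a clique. ∎

### 3.2 The construction

Number the clauses $1,\dots,m$ and put $h=2p+2$. Mark points $P(\ell,i,t)$ on the line in lexicographic order, for $0\le\ell\le m$, $i\in[p]$ and $t\in[N]$. The points with first index $\ell$ form *layer* $\ell$. For $\ell\in[m]$, mark a point $z_\ell$ between layers $\ell-1$ and $\ell$. There are five kinds of intervals.

* The *site* $s(i,t)$ is the point $P(0,i,t)$, with access cost $i$. The sites with a given $i$ form *block* $i$.
* The interval $Q(i,t)=[P(0,i,1),P(0,i,t)]$ has weight $h$. It is a *counter* if $t<N$ and a *guard* if $t=N$.
* The *link* $[P(\ell-1,i,t),P(\ell,i,t)]$ has weight $2h$. It is present for all $\ell\in[m]$, $i\in[p]$ and $t\in[N]$.
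* The *shortcut* $[P(\ell-1,i,t),z_\ell]$ has weight $2h-i$. It is present when $x_i\ge t$ is a literal of clause $\ell$.
* The *test* $Z_\ell$ is the point $z_\ell$, with weight $h$.

The $m$ links with $i=t=1$ cover a segment that contains every left endpoint. Hence the graph is connected, and all distances are at most $\Delta=2h(m+2)$.

Sites, links and shortcuts appear once each. Let $n_0$ be their number. We take $M_1$ copies of each counter, $M_2$ copies of each test and $M_3$ copies of each guard, where
$$
\begin{aligned}
M_1&=n_0\Delta+1, & n_1&=n_0+p(N-1)M_1,\\
M_2&=n_1\Delta+1, & n_2&=n_1+mM_2,\\
M_3&=(n_2+p)\Delta+1.
\end{aligned}
$$
The number of intervals is polynomial in $N$, and the largest weight is $2h=8k+4$.

For a set $X$ of facilities put $e(J,X)=\min_{I\in X}(\tau(I)+\gamma(I,J))$. Then $d(J,X)=e(J,X)+\tau(J)$ for $J\notin X$. For $x\in[N]^p$ put $X_x=\{s(i,x_i):i\in[p]\}$. Let $u_\ell$ be 1 if $x$ violates clause $\ell$ and 0 otherwise.

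The next lemma is the key step. It shows that the links carry all $p$ values $x_i$ through any number of layers without mixing them.

**Lemma 3.** *For every $x\in[N]^p$,*
$$e(Q(i,t),X_x)=i+h\cdot\mathbf 1(x_i>t)\qquad\text{and}\qquad e(Z_\ell,X_x)=2h\ell+u_\ell .$$

*Proof.* If $x_i\le t$, then $s(i,x_i)$ lies in $Q(i,t)$. Otherwise $\gamma(s(i,x_i),Q(i,t))=h$ by Lemma 1, because a guard joins the two and every interval other than a site weighs at least $h$. A path from a site of another block must cover a gap between two blocks. It therefore uses a link or a shortcut, of weight at least $2h-p>h+i$. This proves the first formula.

For the second, start at $s(1,x_1)$ and follow the first $\ell$ links with indices $(1,x_1)$. The last of them contains $z_\ell$, so $e(Z_\ell,X_x)\le 2h\ell+1$. Now suppose that a literal $x_i\ge t$ of clause $\ell$ is true. From $s(i,x_i)$, following $\ell-1$ links leads to $P(\ell-1,i,x_i)$, which lies in the shortcut of that literal. Hence
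$$e(Z_\ell,X_x)\le i+2h(\ell-1)+(2h-i)=2h\ell .$$

For the lower bound, define a potential on the marked points by
$$\Phi(P(\ell,i,t))=2h\ell+i+\mathbf 1(t>x_i),\qquad \Phi(z_\ell)=2h\ell+u_\ell .$$
It is nondecreasing from left to right, since $p+1\le 2h$. We claim that every interval $J$ satisfies
$$\Phi(b(J))-\Phi(a(J))\le w(J).\tag{1}$$
The difference is 0 for a point, at most 1 for a counter or guard, and $2h$ for a link. For a shortcut it is $2h-i+u_\ell-\mathbf 1(t>x_i)$. This is at most $2h-i$, because $u_\ell=1$ implies that the literal $x_i\ge t$ is false.

Let $J_0,\dots,J_s$ be a path from $J_0\in X_x$ to $Z_\ell$. We have $\Phi(b(J_0))=\tau(J_0)$, and $a(J_j)\le b(J_{j-1})$ for each $j\ge1$. Monotonicity and (1) give
$$\Phi(z_\ell)\le\Phi(b(J_{s-1}))\le\tau(J_0)+w(J_1)+\dots+w(J_{s-1}).$$
Thus $e(Z_\ell,X_x)\ge 2h\ell+u_\ell$. ∎

**Lemma 4.** *Every optimal set of $p$ medians has the form $X_x$.*

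*Proof.* Let $J$ be a guard of block $i$. The quantity $\tau(I)+\gamma(I,J)$ equals $i$ when $I$ is a site of block $i$. For every other $I$ it is at least $p+1$. Indeed, a site of another block has $\gamma(I,J)\ge2h-p$, and an interval that is not a site has $\tau(I)\ge h/2$.

Put $\Gamma=M_3\sum_{i=1}^p(i+\theta h)$. Each $X_x$ has total cost at most $\Gamma+n_2\Delta$. Suppose that $X$ contains no site of some block. Then the sum of $e(J,X)+\tau(J)$ over all guards is at least $\Gamma+M_3$. At most $p$ guards belong to $X$, and each of these contributes at most $2h\le\Delta$ to that sum. So $X$ costs at least $\Gamma+M_3-p\Delta>\Gamma+n_2\Delta$ and is not optimal. Since there are $p$ blocks, the lemma follows. ∎

By Lemma 3, the total cost of $X_x$ is
$$K_0+M_2\sum_{\ell=1}^m u_\ell+M_1h\sum_{i=1}^p(x_i-1)+\eta(x).$$
Here $\eta(x)\in[0,n_0\Delta]$ is the contribution of the sites, links and shortcuts, and
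$$K_0=\Gamma+M_2\sum_{\ell=1}^m(2h\ell+\theta h)+M_1(N-1)\sum_{i=1}^p(i+\theta h).$$
Compare this cost with the threshold
$$K_0+M_1hk(N-1)+n_0\Delta .$$
If $x$ satisfies all clauses and $\sum_i x_i\le k(N+1)$, the cost is at most the threshold. If $\sum_i x_i>k(N+1)$, the cost exceeds it, because $M_1>n_0\Delta$. If a clause is violated, the cost also exceeds it, because $M_2>n_1\Delta\ge M_1hk(N-1)+n_0\Delta$. Lemmas 2 and 4 now give our first result.

**Theorem 1.** *There is a polynomial-time reduction from $k$-Clique to the $p$-median problem on weighted interval graphs with $p=2k$ and $W=8k+4$. Hence the problem is strongly NP-hard, and W[1]-hard with parameter $p+W$. It has no $f(p,W)\,n^{o(p+W)}$ time algorithm unless $k$-Clique on $N$ vertices has an $f(k)N^{o(k)}$ time algorithm.*

## 4 $p$-center in weighted interval graphs

The preceding construction adds up small changes in many different distances, which a maximum cannot do. For centers we use an intermediate selection problem.

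### 4.1 Layouts

Let $q,K\ge1$. A *layout* consists of the following objects on the line.

* *Sites* are distinct points, each with a *rank* in $[q]$. They are partitioned into $p$ nonempty *blocks* with disjoint convex hulls.
* *Demands* are intervals, each with a *level* in $\{0,\dots,K\}$.
* *Pointers* are intervals, each with a rank in $[q]$ and a level in $[K]$.

The pointers must obey two rules.

**Rule 1.** A pointer of rank $i$ contains only sites of rank at least $i$.

**Rule 2.** A pointer of level $j$ meets only demands of level at most $j$.

A *selection* takes one site from each block. A pointer is *active* if it contains a selected site of its own rank. A demand is *served* if it contains a selected site or meets an active pointer of its own level. The layout is *feasible* if some selection serves every demand.

**Lemma 5.** *From a layout one can construct in polynomial time a weighted interval graph and an integer $r$, with $W\le 2r=18q+12K$, such that the layout is feasible if and only if some $p$ facilities have radius at most $r$.*

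*Proof.* Put $H=3q+K$, $\Lambda=H+K$ and $r=3\Lambda$. Assign weights as follows.

* A site has access cost equal to its rank.
* A pointer of rank $i$ and level $j$ has weight $H+j-i$.
* A demand of level $j$ has access cost $r-H-j$.
* Each block receives two *guards*. These are copies of its convex hull, with access cost $r-q$.
* One further interval contains all the others and has weight $\Lambda$.

Pointer weights lie between $2q+K+1$ and $\Lambda-1$, so any two pointers together weigh more than $\Lambda$. Demands and guards weigh at least $2\Lambda$. Every interval other than a site has access cost greater than $q$.

A guard $J$ is within distance $r$ of $I\neq J$ exactly when $\tau(I)+\gamma(I,J)\le q$. By Lemma 1, this holds exactly when $I$ is a site of the block of $J$. So a set of radius at most $r$ contains, for each of the $p$ blocks, either a site of the block or both of its guards. If the set has $p$ elements, it is a selection.

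Now fix a selection. The guards are within distance $r$ of it. So are the sites, the pointers and the universal interval, whose distances are at most $q+2\Lambda$. A demand $J$ of level $j$ is within distance $r$ of a site $I$ exactly when
$$\operatorname{rank}(I)+\gamma(I,J)\le H+j.\tag{2}$$
This holds if $I$ lies in $J$. Otherwise (2) requires $\gamma(I,J)<\Lambda$, so the cheapest cover of Lemma 1 must be a single pointer that contains $I$ and meets $J$. For such a pointer, of rank $i$ and level $j'$, the inequality reads
$$(\operatorname{rank}(I)-i)+(j'-j)\le0 .$$
Both terms are nonnegative by Rules 1 and 2, so it holds exactly when both vanish. Thus a demand is within distance $r$ of the selection if and only if it is served. ∎

**Theorem 2.** *There is a polynomial-time reduction from $k$-Dominating Set to the $p$-center problem on weighted interval graphs with $p=k$ and polynomially bounded weights. Hence the problem is strongly NP-hard, and W[2]-hard with parameter $p$.*

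*Proof.* Let the given graph have vertex set $[N]$. Take $k$ blocks, each with one site for every vertex. Rank the sites $1,\dots,kN$ from left to right. To their right place single-point demands $g_1<\dots<g_N$, where $g_j$ has level $j$. Whenever the vertex of the site of rank $i$ equals or is adjacent to $j$, add a pointer of rank $i$ and level $j$ from that site to $g_j$. Rules 1 and 2 hold. A selection serves $g_j$ exactly when one of its vertices dominates $j$. Now apply Lemma 5. ∎

### 4.2 Small weights

To make $W$ depend on $k$ alone, we use many blocks and few ranks and levels. We first express a clique by a small number of inequalities.

**Lemma 6.** *Given a graph $F$ with at least one edge and $3\le k\le |V(F)|$, put $v=k(k-1)$. One can construct in polynomial time an integer $N$ and a system in variables $x_1,\dots,x_v\in[N]$ that is solvable if and only if $F$ has a $k$-clique. The system consists of the constraints $x_i+x_{i+1}\le N+1$ for odd $i$, and $v$ inequalities. Each inequality bounds a sum of four terms $\varphi(x_i)$ by a positive integer $C$. Every function $\varphi$ is integer-valued and nonincreasing, with $\varphi(N)=0$. All numbers are polynomially bounded.*

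*Proof.* List both orientations of every edge as $e_1,\dots,e_N$, with repetitions if needed so that we may assume $V(F)\subseteq[N]$. Let $\alpha(t)$ and $\beta(t)$ be the tail and head of $e_t$.

For each pair $i<j$ in $[k]$ take a variable $x\in[N]$. We read $\alpha(x)$ as the $i$th vertex of the clique and $\beta(x)$ as the $j$th. Each clique vertex is then named by $k-1$ expressions, which we force to agree by a cycle of $k-1$ inequalities. This gives $v$ inequalities $\pi(x)\le\sigma(y)$ with $\pi,\sigma\in\{\alpha,\beta\}$. They are solvable exactly when $F$ has a $k$-clique.

Give each variable $x$ a partner $\bar x\in[N]$ with $x+\bar x\le N+1$, and number partners consecutively. Put $\lambda(t)=N(N-t)$. Replace $\pi(x)\le\sigma(y)$ by
$$\big(\lambda(x)+\pi(x)-\pi(N)\big)+\lambda(\bar x)+\big(\lambda(y)-\sigma(y)+\sigma(N)\big)+\lambda(\bar y)\le C,$$
where $C=2N(N-1)-\pi(N)+\sigma(N)>0$. The four terms vanish at $N$. They are nonincreasing because $\pi$ and $\sigma$ take values in $[N]$.

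In any solution we may therefore raise each $\bar x$ to $N+1-x$. For such values $\lambda(x)+\lambda(\bar x)=N(N-1)$, and the new inequality is equivalent to $\pi(x)\le\sigma(y)$. ∎

**Lemma 7.** *From the system of Lemma 6 one can construct in polynomial time a layout with $q=v+1$ and $K=4v$ that is feasible if and only if the system is solvable.*

*Proof.* Number the terms $1,\dots,K$, inequality by inequality, and write term $j$ as $\varphi_j(x_{i(j)})$.

A *row* is a sequence of consecutive blocks, with a *marker* point between each two. The sites of a block carry consecutive integer *values*, increasing from left to right.

A *drop of $\delta\ge0$* at a marker $g$ is a family of demands, one for each value $t$ of the block just left of $g$. The demand for $t$ is the smallest interval that contains $g$, the sites of that block with value greater than $t$, and the sites of the next block with value at most $t-\delta$. Suppose the two blocks select the values $y$ and $y'$. This demand contains a selected site exactly when $y>t$ or $y'\le t-\delta$. Hence all demands of the drop contain a selected site if and only if $y'\le y-\delta$.

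*Variable rows.* For $i=1,3,\dots,v-1$, from left to right, build a row of $N+1$ blocks, each with values $1,\dots,N$. Put a drop of 0 with level 0 at each marker. In block $t\le N$, call the site of value $N+1-t$ by the name $s(i,t)$ and give it rank $i$. In the last block, call the site of value $t$ by the name $s(i+1,t)$ and give it rank $i+1$. All other sites of the layout have rank $q$. Note that the named sites $s(i,t)$, for $i\in[v]$ and $t\in[N]$, occur in lexicographic order.

*Inequality rows.* Further right, build one row for each inequality, in order. If its right-hand side is $C$, the row has $4(N-1)+1$ blocks, each with values $0,\dots,C$. Name its markers $g(j,t)$ in lexicographic order, where $j$ runs over its four terms and $2\le t\le N$. At $g(j,t)$ put a drop of 0 with level 0 and a drop of $\varphi_j(t-1)-\varphi_j(t)$ with level $j$. Also add the pointer
$$[\,s(i(j),t),\ g(j,t)\,]$$
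with rank $i(j)$ and level $j$.

Rule 1 follows from the order of the named sites. Within the inequality rows, the pointer ending at $g(j,t)$ meets exactly the demands at $g(j,t)$ and at earlier markers. This gives Rule 2.

Given a selection, let $\xi_i$ be the largest $t$ for which $s(i,t)$ is selected, or 1 if there is none. The pointer ending at $g(j,t)$ is active exactly when $\xi_{i(j)}\ge t$. Therefore the level-$j$ demands at $g(j,t)$ are all served by a pointer if $t\le\xi_{i(j)}$, and none is served by a pointer otherwise.

It follows that an inequality row is served exactly when its selected values never increase, and fall by at least $\varphi_j(t-1)-\varphi_j(t)$ at each $g(j,t)$ with $t>\xi_{i(j)}$. For term $j$ these compulsory falls add up to $\varphi_j(\xi_{i(j)})$. The available values are $0,\dots,C$. So, given $\xi$, the sites of the row can be chosen to serve its demands if and only if $\xi$ satisfies its inequality.

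Suppose that a selection serves all demands, and let $i$ be odd. Values do not increase along a variable row. Thus, if $s(i,\xi_i)$ is selected, then $\xi_{i+1}\le N+1-\xi_i$. If it is not selected, then $\xi_i=1$ and the same bound holds. Hence $\xi$ solves the system.

Conversely, take a solution $x$. By monotonicity we may assume that $x_{i+1}=N+1-x_i$ for odd $i$. Select the value $N+1-x_i$ in every block of the row of $i$. This serves the variable rows and gives $\xi=x$, so the inequality rows can be served as well. ∎

Lemmas 5, 6 and 7 together prove the following.

**Theorem 3.** *There is a polynomial-time reduction from $k$-Clique to the $p$-center problem on weighted interval graphs in which $W$ and the integer target radius $r$ are $O(k^2)$. Hence the problem is W[1]-hard with parameter $W$.*

**Corollary 1.** *Unless FPT = W[1], the $p$-center problem on weighted interval graphs cannot be approximated within $1+\varepsilon$ in $f(1/\varepsilon)\,n^{O(1)}$ time.*

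*Proof.* All distances are multiples of $\frac12$. So an approximation with $\varepsilon=1/(3r)$ decides whether the optimal radius is at most $r$. In Theorem 3 this means $1/\varepsilon=O(k^2)$. ∎

## 5 Few distinct weights in circular-arc graphs

We solve a slightly more general problem. Each arc $I$ has a *charge* $\chi(I)$, and the charges take $\kappa$ distinct values. Arcs of equal charge form a *class*. Given a set $X$ of facilities, an arc in $X$ costs 0, and an arc $J\notin X$ costs
$$\min_{I\in X}\big(\chi(I)+\gamma(I,J)+\tau(J)\big).$$
The original problems have $\chi=\tau$. All values of $\gamma$ can be computed in polynomial time.

Make the endpoints distinct, and cut the circle at a point $o$ that is not an endpoint. Arcs that avoid $o$ are *ordinary*, and we view them as intervals. Order the arcs as $J_1,\dots,J_n$, with the arcs through $o$ first and then the ordinary arcs by right endpoint.

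Let $X_j$ be the set of facilities of class $j$. For $0\le t\le n$ define:

* $L_j(t)$, the last ordinary member of $X_j$ among $J_1,\dots,J_t$;
* $R_j(t)$, the ordinary member of $X_j$ among $J_{t+1},\dots,J_n$ with the smallest left endpoint.

Class $j$ has up to four *anchors*. Two are $L_j(n)$ and $R_j(0)$. The others are the members of $X_j$ through $o$ that extend farthest from $o$ clockwise and counterclockwise. Any of these objects is *nil* if it does not exist.

**Lemma 8.** *Let $X_j\neq\emptyset$ and $J=J_t\notin X$. The minimum of $\gamma(I,J)$ over $I\in X_j$ is attained at $L_j(t)$, at $R_j(t)$, or at an anchor of class $j$.*

*Proof.* Suppose first that $J$ meets some $I\in X_j$. If $I$ passes through $o$, it lies in the union of the anchors through $o$, so one of them meets $J$. If $I$ is ordinary and $J$ passes through $o$, then $R_j(0)$ or $L_j(n)$ meets $J$. If both are ordinary and $I$ precedes $J$, then
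$$a(J)\le b(I)\le b(L_j(t))<b(J).$$
If both are ordinary and $I$ follows $J$, then
$$a(R_j(t))\le a(I)\le b(J)<b(R_j(t)).$$
In every case one of the listed arcs meets $J$.

Otherwise $J$ lies in a maximal open arc $U$ not covered by $X_j$. This arc runs clockwise from $b(I')$ to $a(I'')$, for some $I',I''\in X_j$. On any path from $J$ to $X_j$, the first arc not contained in $U$ still meets $U$. It is therefore an interior vertex of the path, and it contains $b(I')$ or $a(I'')$. So the minimum is attained at $I'$ or $I''$.

If $I'$ passes through $o$, it is an anchor, because no other member of $X_j$ contains $b(I')$. Let $I'$ be ordinary. If the clockwise way from $b(I')$ to $b(J)$ passes $o$, then $I'=L_j(n)$. If not, $J$ is ordinary and $I'=L_j(t)$.

Likewise, $I''$ is an anchor if it passes through $o$. Let $I''$ be ordinary. If the clockwise way from $a(J)$ to $a(I'')$ passes $o$, then $I''=R_j(0)$. If not, $J$ is ordinary, and every ordinary member of $X_j$ that follows $J$ starts at or after $a(I'')$. Hence $I''=R_j(t)$. ∎

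**Lemma 9.** *A set of $p$ facilities that minimizes the total cost, or the largest cost, can be found in $n^{O(\kappa)}$ time.*

*Proof.* Try every set $A$ of at most $4\kappa$ arcs. For $X\supseteq A$, estimate the cost of $J_t\notin X$ using only the facilities in $A$ and the arcs $L_j(t),R_j(t)$ for $j\in[\kappa]$. The estimate is never too small. By Lemma 8 it is exact when $A$ is the set of anchors of $X$. So it suffices to minimize the estimated objective for each $A$.

Build a directed graph with layers $0,\dots,n$. A node of layer $t$ records a count of facilities among $J_1,\dots,J_t$, together with a possible value of each $L_j(t)$ and $R_j(t)$. There are two kinds of edges from layer $t-1$ to layer $t$.

* A *skip* edge is allowed when $J_t\notin A$. It changes no entry, and its label is the estimated cost of $J_t$.
* A *take* edge raises the count by one and has label 0. If $J_t$ is ordinary and of class $j$, it requires that $L_j(t)=J_t$ and that $R_j(t-1)$ is whichever of $J_t$ and $R_j(t)$ starts first, ignoring nil. All other entries are unchanged.

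Consider paths that start with count 0 and all $L_j$ nil, and end with count $p$ and all $R_j$ nil. Forward induction for $L$ and backward induction for $R$ show that the entries on such a path are the true values for the set of arcs taken. So these paths correspond exactly to the sets $X\supseteq A$ of size $p$. The graph has $n^{O(\kappa)}$ nodes, and a shortest path or a bottleneck path gives the answer. ∎

Taking $\chi=\tau$, or trying all sets of $p$ arcs when that is faster, we obtain the counterpart of Theorem 1.

**Theorem 4.** *On weighted interval and circular-arc graphs with $\kappa\le W$ distinct weights, the $p$-median and $p$-center problems can be solved in $n^{O(\min(p,\kappa))}$ time.*

**Corollary 2.** *For arbitrary weights and $0<\varepsilon\le1$, the $p$-center problem on circular-arc graphs can be approximated within $1+\varepsilon$ in $n^{O(1/\varepsilon)}$ time.*

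*Proof.* Assume $p<n$, so that the optimal radius is one of the positive distances. Try each of them as $r$. If $\tau(I)\le r$, let $\chi(I)$ be $\tau(I)$ rounded up to a multiple of $\varepsilon r$. Otherwise let $\chi(I)=W$. There are $O(1/\varepsilon)$ classes, and we apply Lemma 9.

No cost decreases, since $\chi\ge\tau$. When $r$ is the optimal radius, every arc outside an optimal solution is served by a facility with $\tau(I)\le r$. Its cost therefore rises by at most $\varepsilon r$. So the best set found has radius at most $(1+\varepsilon)r$. ∎

## 6 Few centers and few weights in interval graphs

Theorem 2 uses many distinct weights, and Theorem 3 uses many centers. We now show that a hardness proof for centers needs one or the other.

**Theorem 5.** *On weighted interval graphs with $\kappa$ distinct weights, the $p$-center problem can be solved in $f(p,\kappa)\,n^{O(1)}$ time.*

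*Proof.* Make the endpoints distinct and fix a candidate radius $r$. It suffices to look for at most $p$ facilities. Put $D(I,J)=\tau(I)+\gamma(I,J)+\tau(J)$, including when $I=J$, and let
$$U(X)=\{J: D(I,J)>r\text{ for all }I\in X\}.$$
Then $X$ has radius at most $r$ exactly when $U(X)\subseteq X$.

Intervals of equal weight form a class. By Lemma 1, if $I\subseteq I'$ are in one class, then $D(I',J)\le D(I,J)$ for all $J$. Since $D$ is symmetric, $I'\in U(X)$ then implies $I\in U(X)$.

The *depth* of an interval is the number of other intervals of its class that it contains. In each class, form one *chain* from the intervals of each depth $0,\dots,p$. Form one more from the inclusion-maximal intervals of the class that have depth greater than $p$. These are at most $\kappa(p+2)$ disjoint chains. No member of a chain contains another, so each chain can be indexed with both endpoints increasing.

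*Facilities can be taken from the chains.* Suppose that $U(X)\subseteq X$ and that $I\in X$ lies in no chain. Its depth exceeds $p$ and $|U(X)|\le p$, so $I\notin U(X)$. Replacing $I$ by a maximal interval of its class that contains it therefore preserves feasibility.

*Only members of chains need to be checked.* Suppose that $J\in U(X)$ has depth greater than $p$. The $p+1$ shortest intervals of its class inside $J$ have depth at most $p$ and lie in $U(X)$. One of them is not in $X$, so some member of a chain already shows that $X$ is infeasible.

Guess the chain of each of the $p$ facilities, allowing repetitions, and let $y_i$ be the unknown index of facility $i$ in its chain. Consider a chain $C$ with $s$ members, all of access cost $\tau_C$. Facility $i$, say $I$, serves members of $C$ in two ways.

* If $I$ belongs to $C$, it serves itself, that is, the index range $[y_i,y_i]$.
* It serves the members $J$ with $D(I,J)\le r$. There are none if $\tau(I)+\tau_C>r$, which the guess determines. Otherwise, by Lemma 1, the members that are too far to the left form a prefix of $C$ that grows with $y_i$. Those too far to the right form a suffix that shrinks with $y_i$.

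So $C$ is served by at most $2p$ index ranges $[\lambda(y_i),\rho(y_i)]$, where $\lambda$ and $\rho$ are known nondecreasing functions. They cover $C$ exactly when some sequence of distinct ranges satisfies
$$\lambda_1\le1,\qquad \lambda_{j+1}\le\rho_j+1\ \text{ for consecutive ranges},\qquad s\le\rho_{\rm last}.$$
Guess such a sequence for every nonempty chain. The total number of guesses is bounded by a function of $p$ and $\kappa$.

Each guess leaves constraints of the form $g(y_i)\le g'(y_j)$, where $g$ and $g'$ are nondecreasing and possibly constant. Start with every index at its maximum. While some constraint is violated, lower its $y_i$ by one, and reject if that index leaves its range. Every solution $y^*$ stays coordinatewise at most $y$, because
$$g(y_i)>g'(y_j)\ge g'(y_j^*)\ge g(y_i^*)$$
implies $y_i^*<y_i$. After at most $pn$ steps we have found a solution or shown that there is none. Trying the $O(n^2)$ candidate radii completes the proof. ∎

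**Remark.** For centers, the best exponent as a function of $W$ alone is not determined here. Theorem 4 gives $O(W)$, while Theorem 3 excludes only $o(\sqrt W)$ under the assumption on $k$-Clique used in Theorem 1. Our constructions also use nested intervals throughout, so they leave the case of weighted proper interval graphs open.
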